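\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Convergence Proof for PASM in Federated Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PASM is a federated reinforcement learning algorithm proposed by Xu, Zhou, and Li for resource allocation in vehicle-to-everything (V2X) networks. It combines an inexact alternating direction method of multipliers (ADMM) with a step size built from second moments. In this paper, we give a short proof of its convergence theorem. We show that the objective value at the global model, plus a quadratic residual, lies between two consecutive values of the augmented Lagrangian. This one chain of inequalities gives both descent and a lower bound, and it rests on Taylor's estimate and one scalar inequality. The proof covers the whole original parameter range. With no further work, it also allows the stabilizing constant $\epsilon$ to be small and gives an $O(1/J)$ bound on the smallest squared gradient norm in $J$ episodes.
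\end{abstract}

\section{Introduction}
Links in a V2X network share spectrum, and each of them must choose a sub-channel and a power level from local observations. Such decisions can be learned by treating the links as cooperating agents \cite{liang}. For this task, Xu, Zhou, and Li \cite{xu} designed a federated reinforcement learning (FRL) algorithm called PASM, short for policy-gradient-based ADMM with second moment. Their main theorem \cite[Theorem III.2]{xu} states that the augmented Lagrangian decreases to a limit, that the gaps between successive iterates vanish, and that the aggregated policy gradient tends to zero. Our purpose is to prove this theorem more simply.

\subsection{Related works}
The usual analysis of non-convex ADMM \cite{hong,lipong} measures the change of the augmented Lagrangian one block of variables at a time. An optimality condition expresses the multiplier through a gradient, so that the increase caused by the multiplier update can be charged to the primal updates. A lower bound is then proved separately. Descent of the Lagrangian, or of a corrected version of it, also underlies the analyses of FedGiA \cite{fedgia}, whose local update PASM inherits, of the preconditioned method in \cite{pisa}, and of the recent linearized method in \cite{mei}.

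In \cite{fedgia,pisa}, the server minimizes the Lagrangian exactly. The server of PASM does not, because it rescales the multipliers by their second moment. The proof in \cite{xu}, which is the only one we know for PASM, follows the block-by-block route and therefore needs a long estimate for the server step. It has seven steps and tracks five kinds of differences between iterates.

A different viewpoint compares the Lagrangian with the objective itself. Themelis and Patrinos \cite[Proposition 3.3]{themelis} place the Douglas--Rachford envelope, which is a value of the augmented Lagrangian, between two objective values. Their result concerns exact proximal steps and is not invoked here, but it is the closest precedent for our argument. A one-sided comparison also appears in step 6 of the proof in \cite{xu}, where it serves only to bound the Lagrangian from below.

\subsection{Contribution}
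We obtain the descent itself from a comparison with the objective. The benefits are as follows.
\begin{itemize}
\item The effects of the three block updates on the Lagrangian are never estimated, and no separate lower bound is needed. The proof tracks two differences, the local step and the global step, and handles the adaptive aggregation by the inequality $sd\leq\frac34s^2+\frac13d^2$.
\item The requirement $\epsilon>0.5$ of \cite{xu} is relaxed to $\rho\epsilon\geq4l$, where $\rho$ is the penalty parameter and $l$ is the Lipschitz constant of the gradient. An explicit rate also follows.
\end{itemize}
The bound on the second moment and the identities read off from the updates are also used in \cite{xu}, and differencing the multiplier identity is standard \cite{hong,lipong}. We derive all of these again, so the proof is self-contained. We also correct a sign in one assumption of \cite{xu}.

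\subsection{Organization}
Section \ref{sec:model} states the optimization problem. Section \ref{sec:alg} recalls PASM and presents the key lemma and the theorem, and Section \ref{sec:conc} concludes. The proofs are in Appendices \ref{app:lemma} and \ref{app:thm}. Appendix \ref{app:sign} justifies the sign correction and is not needed for the proofs.

\section{System model and problem formulation}\label{sec:model}
The agents are indexed by $\K=\{1,\ldots,K\}$. Agent $k$ has a policy parameter $\bth_k\in\mathbb{R}^n$, and the server holds a global parameter $\bth_c\in\mathbb{R}^n$. We stack them into vectors of $\mathbb{R}^{nK}$,
\[
\bTh:=(\bth_1,\ldots,\bth_K),\qquad \bTh_c:=(\bth_c,\ldots,\bth_c).
\]
In \cite{xu}, the agents play a Markov potential game \cite{leonardos} with a differentiable potential $\phi(\bTh)$. The network enters the convergence theorem only through $\phi$, which need not be concave or separable across agents. With $f:=-\phi$, maximizing the potential over a shared policy becomes
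\begin{equation}\label{problem}
\min_{\bTh,\bth_c}~f(\bTh)\qquad\text{s.t.}\quad\bTh=\bTh_c.
\end{equation}
For multipliers $\bLa=(\bla_1,\ldots,\bla_K)$ and a penalty $\rho>0$, the augmented Lagrangian of \eqref{problem} is
\begin{equation}\label{lagr}
L(\bTh,\bLa,\bth_c):=f(\bTh)+\langle\bLa,\bTh-\bTh_c\rangle+\frac{\rho}{2}\|\bTh-\bTh_c\|^2,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

\section{FRL via PASM}\label{sec:alg}
We first recall the iteration of \cite{xu} and then state its convergence properties. Fix $\epsilon,\beta\in(0,1)$ and $r_k\in(0,l]$ for $k\in\K$, with $l$ as in Assumption \ref{ass} below. The vectors $\bth_c^0$, $\bla_k^0$, and $\vv_c^0$ are initialized to zero.

\subsection{Inexact ADMM}
In episode $j\geq0$, agent $k$ evaluates the policy gradient $\g_k^j:=\nabla_{\bth_k}f(\bTh_c^j)$ at the global model and sets
\begin{align}
\bth_k^{j+1}&=\bth_c^j-\frac{\bla_k^j+\g_k^j}{\rho+r_k},\label{up-theta}\\
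\bla_k^{j+1}&=\bla_k^j+\rho(\bth_k^{j+1}-\bth_c^j).\label{up-lambda}
\end{align}
As in the analysis of \cite{xu}, the gradients are exact, and $\bth_k^j$ always denotes the output of \eqref{up-theta}.

\subsection{Second moment}
The server then computes
\begin{align}
\vv_c^{j+1}&=\beta\vv_c^j+\frac{1-\beta}{K}\sum_{k\in\K}\bla_k^{j+1}\odot\bla_k^{j+1},\label{up-v}\\
\vm^{j+1}&=\rho\Big(\sqrt{\vv_c^{j+1}}+\epsilon\Big),\label{up-m}\\
\bth_c^{j+1}&=\frac1K\sum_{k\in\K}\Big(\bth_k^{j+1}+\frac{\bla_k^{j+1}}{\vm^{j+1}}\Big).\label{up-c}
\end{align}
The product $\odot$, the square root, the division by a vector, and the addition of a scalar all act entrywise.

\subsection{Convergence analysis}
We work under the following conditions.

\begin{assumption}\label{ass}
1) The gradient $\nabla f$ is Lipschitz continuous with constant $l>0$. 2) $f^*:=\inf_{\bth_c}f(\bTh_c)>-\infty$. 3) $\|\nabla f(\bTh_c)\|_\infty\leq1-\epsilon$ for every $\bth_c$.
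\end{assumption}

Conditions 1) and 3) are those of \cite{xu}. The second condition is printed there as a lower bound on $\phi$, whereas step 6 of its proof uses a lower bound on $f=-\phi$, as one expects when $\phi$ is maximized. Appendix \ref{app:sign} shows that the theorem fails with the printed sign, and that our proof applies to every run for which its conclusions are true. If $\phi$ is an expected finite sum of bounded rewards, both bounds hold.

For $j\geq1$, let $\Z^j:=(\bTh^j,\bLa^j,\bth_c^{j-1})$, as in \cite{xu}. Define the local step, the global step, and their total size by
\begin{gather*}
\bD^j:=\bTh^j-\bTh_c^{j-1},\qquad \bS^j:=\bTh_c^j-\bTh_c^{j-1},\\
e_j:=\|\bD^j\|^2+\|\bS^j\|^2.
\end{gather*}
The key fact, proved in Appendix \ref{app:lemma}, is the following.

\begin{lemma}\label{lem}
Let conditions 1) and 3) of Assumption \ref{ass} hold, and let $\rho\geq10l$ and $\rho\epsilon\geq4l$. Then, for all $j\geq1$,
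\begin{equation}\label{chain}
L(\Z^{j+1})+\frac l4e_j\;\leq\;f(\bTh_c^j)+\frac l2e_j\;\leq\;L(\Z^j).
\end{equation}
\end{lemma}

Telescoping \eqref{chain} gives the theorem; see Appendix \ref{app:thm}.

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold, and let $\rho\geq10l$ and $\rho\epsilon\geq4l$. Then
\begin{enumerate}
\item $\{L(\Z^j)\}_{j\geq1}$ is non-increasing and has a finite limit;
\item $\|\Z^{j+1}-\Z^j\|\to0$;
\item $\|\sum_{k\in\K}\g_k^j\|\to0$, and in fact
\begin{equation}\label{rate}
\sum_{j\geq0}\Big\|\sum_{k\in\K}\g_k^j\Big\|^2\leq\frac{8K\rho^2}{l}\big(L(\Z^1)-f^*\big).
\end{equation}
\end{enumerate}
\end{theorem}

The parameter choice of \cite{xu}, namely $\rho\geq10l$ and $\epsilon\in(0.5,1)$, gives $\rho\epsilon>5l$. Hence Theorem \ref{thm} contains \cite[Theorem III.2]{xu}. It also admits the value $\epsilon=10^{-2}$ used in the simulations of \cite{xu}, provided that $\rho\geq400l$. By \eqref{rate}, $\min_{j<J}\|\sum_k\g_k^j\|^2=O(1/J)$.

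\section{Conclusion}\label{sec:conc}
The convergence of PASM follows from one chain of inequalities between its augmented Lagrangian and the objective at the global model. The second moment matters only because it keeps the entries of $\vm^j$ in $[4l,\rho]$. The same proof therefore applies to any other rule that chooses them in this interval.

\appendices

\section{Proof of Lemma \ref{lem}}\label{app:lemma}
Write $\bD^j=(\vd_1^j,\ldots,\vd_K^j)$, $\bS^j=(\vs^j,\ldots,\vs^j)$, and $\bG^j:=\nabla f(\bTh_c^j)=(\g_1^j,\ldots,\g_K^j)$. Let $\bR$ be the diagonal matrix that multiplies block $k$ by $r_k$. Integrating $\nabla f$ along a segment gives Taylor's estimate: for $j\geq1$ and any $\bY$,
\begin{equation}\label{taylor}
\big|f(\bTh_c^{j-1}+\bY)-f(\bTh_c^{j-1})-\langle\bG^{j-1},\bY\rangle\big|\leq\frac l2\|\bY\|^2.
\end{equation}

\begin{proof}
1) \emph{The second moment.} By \eqref{up-theta} and \eqref{up-lambda},
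\begin{equation}\label{convex}
\bla_k^{j+1}=\frac{r_k\bla_k^j+\rho(-\g_k^j)}{r_k+\rho}.
\end{equation}
Both \eqref{convex} and \eqref{up-v} are convex combinations, and both sequences start at zero. By induction, $\|\bla_k^j\|_\infty\leq1-\epsilon$ and the entries of $\vv_c^j$ lie in $[0,(1-\epsilon)^2]$. Thus every entry $m$ of $\vm^j$ satisfies
\begin{equation}\label{m-range}
4l\leq\rho\epsilon\leq m\leq\rho.
\end{equation}

2) \emph{The left inequality.} Let $j\geq1$. Updates \eqref{up-theta} and \eqref{up-lambda} give
\begin{equation}\label{mult}
\bLa^j=-\bG^{j-1}-\bR\bD^j.
\end{equation}
Substituting \eqref{mult} into \eqref{lagr} and using \eqref{taylor} with $\bY=\bD^j$, we get
\begin{equation}\label{compare}
\Big|L(\Z^j)-f(\bTh_c^{j-1})-\sum_k\Big(\frac\rho2-r_k\Big)\|\vd_k^j\|^2\Big|\leq\frac l2\|\bD^j\|^2.
\end{equation}
Substituting \eqref{mult} into \eqref{up-theta} gives $(\rho\mathbf{I}+\bR)\bD^{j+1}=\bR\bD^j+\bG^{j-1}-\bG^j$, and hence
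\begin{equation}\label{next}
\rho\|\bD^{j+1}\|\leq l\|\bD^j\|+l\|\bS^j\|\leq l\sqrt{2e_j}.
\end{equation}
Now \eqref{compare} at index $j+1$, \eqref{next}, and $\rho\geq10l$ yield
\[
L(\Z^{j+1})-f(\bTh_c^j)\leq\rho\|\bD^{j+1}\|^2\leq\frac{2l^2}{\rho}e_j\leq\frac l4e_j.
\]

3) \emph{The right inequality.} The aggregation \eqref{up-c} says that $\sum_k\bla_k^j=\sum_k\vm^j\odot(\vs^j-\vd_k^j)$. By \eqref{mult}, this is
\begin{equation}\label{grad}
\sum_k\g_k^{j-1}=\sum_k\big((\vm^j-r_k)\odot\vd_k^j-\vm^j\odot\vs^j\big).
\end{equation}
Bound $L(\Z^j)$ from below by \eqref{compare}, and $f(\bTh_c^j)$ from above by \eqref{taylor} with $\bY=\bS^j$. Subtracting and inserting \eqref{grad}, we obtain
\begin{align}
&L(\Z^j)-f(\bTh_c^j)+\frac l2e_j\nonumber\\
&\quad\geq\sum_k\Big(\frac\rho2-r_k\Big)\|\vd_k^j\|^2-\Big\langle\sum_k\g_k^{j-1},\vs^j\Big\rangle\nonumber\\
&\quad=\sum_{k,i}\Big[ms^2-(m-r)sd+\Big(\frac\rho2-r\Big)d^2\Big].\label{quad}
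\end{align}
In the term $(k,i)$, we write $r=r_k$, and $m,s,d$ are the $i$th entries of $\vm^j,\vs^j,\vd_k^j$. Since $m-r\geq0$ and $sd\leq\frac34s^2+\frac13d^2$, this term is at least
\[
\frac{m+3r}{4}\,s^2+\frac{3\rho-2m-4r}{6}\,d^2\;\geq\;l(s^2+d^2),
\]
where \eqref{m-range} gives $m\geq4l$ and $3\rho-2m-4r\geq\rho-4l\geq6l$. So the sum in \eqref{quad} is at least $le_j$, which proves the right inequality in \eqref{chain}.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{app:thm}
\begin{proof}
1) By \eqref{chain}, $L(\Z^j)$ is non-increasing and at least $f^*$, so it converges. Summing \eqref{chain} over $j$ gives
\begin{equation}\label{sum}
\sum_{j\geq1}e_j\leq\frac4l\big(L(\Z^1)-f^*\big).
\end{equation}

2) By \eqref{sum}, $\bD^j\to\mathbf{0}$ and $\bS^j\to\mathbf{0}$. Therefore
\[
\Z^{j+1}-\Z^j=\big(\bS^j+\bD^{j+1}-\bD^j,\ \rho\bD^{j+1},\ \vs^j\big)\to\mathbf{0}.
\]

3) The entries of $\vm^j$ and $\vm^j-r_k$ lie in $[0,\rho]$, so \eqref{grad} gives
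\[
\Big\|\sum_k\g_k^{j-1}\Big\|\leq\rho\sum_k\big(\|\vd_k^j\|+\|\vs^j\|\big)\leq\rho\sqrt{2Ke_j}.
\]
Squaring and using \eqref{sum} proves \eqref{rate}.
\end{proof}

\section{The sign in Assumption \ref{ass}}\label{app:sign}
A lower bound on $\phi$ cannot replace condition 2). Take $K=n=1$ and $c=1-\epsilon$. Let $\phi(\theta)=c\exp(\theta)$ for $\theta\leq0$ and $\phi(\theta)=c(1+\theta)$ for $\theta\geq0$. Then $\phi>0$, and conditions 1) and 3) hold with $l=1$. Suppose that $\theta_c^j\geq0$ and $\lambda_1^j\in[0,c]$, as is the case for $j=0$. Then $g_1^j=-c$, so \eqref{convex} gives $\lambda_1^{j+1}\in[0,c]$, and \eqref{up-theta} and \eqref{up-c} give $\theta_c^{j+1}\geq\theta_1^{j+1}\geq\theta_c^j$. By induction, $g_1^j=-c$ for all $j$, whatever the value of $\rho$, and the gradient does not vanish.

On the other hand, no valid case of the printed statement is lost. Lemma \ref{lem} does not use condition 2), and Appendix \ref{app:thm} uses $f^*$ only as a lower bound for $f(\bTh_c^j)$, $j\geq1$. The three conclusions therefore hold, with such a bound in place of $f^*$, whenever this sequence is bounded from below. Conversely, if $L(\Z^j)$ converges, then \eqref{chain} forces $e_j\to0$ and $f(\bTh_c^j)\to\lim_jL(\Z^j)$, so the sequence is bounded from below.

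\end{document}
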